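# Optimal methods for monotone variational inequalities that see only directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a monotone variational inequality whose operator $F$ is accessible only through the unit vectors $F(x)/\|F(x)\|$. We show that such information is enough to reach the rates that are optimal when $F$ is known exactly. Our method finds a point with residual at most $\varepsilon$ using $O(LR/\varepsilon)$ directions and projections, where $L$ is a local Lipschitz constant and $R$ is the initial distance to the solution set. Under an error bound with constant $\mu$, the same method needs $O((1+L/\mu)\log(LR/\varepsilon))$ of them. It knows none of $L$, $R$, $\mu$, $\varepsilon$. The only additional cost is a term that is doubly logarithmic in the error of an initial guess of scale, and we prove that this term is unavoidable.

**Mathematics Subject Classification:** 47J20, 65K15, 65Y20, 90C33

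**Keywords:** variational inequality, monotone operator, direction oracle, linesearch, anchoring, oracle complexity

## 1 Introduction

We study the variational inequality
$$
\text{find } x^*\in C:\qquad \langle F(x^*),x-x^*\rangle\ge 0\quad\forall x\in C, \tag{1}
$$
where $C$ is closed and convex and $F$ is monotone. A method that queries a point $x\in C$ learns only the direction
$$
u(x)=F(x)/\|F(x)\|\qquad (u(x)=0\ \text{ if } F(x)=0).
$$
Equivalently, every value of $F$ is multiplied by an arbitrary unknown positive number before the method sees it.

This model is suggested by Algorithm 1 of Malitsky [14]. That algorithm sets $y_n=x_n+\tau_n(x_n-x_{n-1})$, takes the largest admissible $\lambda_n$ with
$$
\|\lambda_nF(y_n)-\tau_n\lambda_{n-1}F(y_{n-1})\|\le\alpha\|y_n-y_{n-1}\|,
$$
and moves to $x_{n+1}=P_C(x_n-\lambda_nF(y_n))$. For affine $C$, the upper bounds on $\lambda_n$ may be dropped [14, Remark 3]. Then $\lambda_nF(y_n)$ is the farthest point of a ray inside a ball. So, once the vector $\lambda_0F(y_0)$ is fixed, the iterates do not depend on the lengths $\|F(y_n)\|$ at all.

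The lengths come back in two places. They enter the bounds on $\lambda_n$ that are used for a general set $C$. They also determine the weights of the average for which the ergodic rate is proved [14, Theorem 2]. This raises a question: *are the lengths needed for the rate $O(1/N)$?*

We show that they are not, for any $C$, and even when accuracy is measured by the residual at a single iterate. The main step of our method is
$$
y=P_C\big(z-s\,u(x)\big),\qquad
x^+=P_C\Big(z-s\,\frac{\langle u(x),x-y\rangle}{\langle u(y),x-y\rangle}\,u(y)\Big),
$$
where $z$ lies between the current point $x$ and the starting point. The fraction is the upper bound that monotonicity gives for $\|F(y)\|/\|F(x)\|$. The true ratio cannot be recovered: on the line, all strictly increasing functions with a common zero have the same directions. We prove that the upper bound can take its place.

Section 2 presents two algorithms and their rates. The second algorithm restarts the first, and Theorem 2 on it is our main result. Section 3 compares the rates with lower bounds.

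### 1.1 Preliminaries

Throughout, $\mathcal E$ is a finite-dimensional Euclidean space and $B(x,r)$ is a closed ball. We write $P_C$ for the projection onto $C$ and
$$
N_C(x)=\{w:\langle w,y-x\rangle\le0\ \ \forall y\in C\}
$$
for the normal cone at $x\in C$. Recall that $P_C$ is nonexpansive and that $w-P_Cw\in N_C(P_Cw)$. We measure accuracy by the residual
$$
\operatorname{res}(x)=\operatorname{dist}\big(0,F(x)+N_C(x)\big).
$$
It vanishes exactly at the solutions of (1). It also controls the gap, because $\langle F(x),x-y\rangle\le\operatorname{res}(x)\|x-y\|$ for all $y\in C$.

We call $(x,v)$ a *pair* if $x\in C$ and $v\in u(x)+N_C(x)$. For a pair we put
$$
r(x,v)=\|F(x)\|\,\|v\|\ \ge\ \operatorname{res}(x).
$$
A method can compute pairs, but it cannot evaluate $r$. All constants hidden in $O(\cdot)$ in our theorems are absolute.

### 1.2 Optimization perspective

When $F=\nabla f$, normalized steps are classical [17]. They adapt to the smoothness of $f$ at nonaccelerated rates [12, 18], although the averages used in those papers are weighted by $1/\|\nabla f\|$. Recently Richtárik and Mahran [19] obtained acceleration from comparisons of function values, by way of a normalized version of Nemirovski's subspace method. Their approach relies on an objective function that can be decreased by low-dimensional searches. Problem (1) has no such function in general.

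### 1.3 Variational inequality perspective

With exact values of $F$, the extragradient method [10] has ergodic gap $O(1/N)$ [16] and last-iterate residual $O(1/\sqrt N)$ [3]. Halpern's anchoring [8] improves the residual to $O(1/N)$. This was shown up to a logarithm by Diakonikolas [6], without constraints by Yoon and Ryu [24] and by Lee and Kim [11], and with constraints by Cai, Oikonomou and Zheng [4]. For locally Lipschitz operators with unknown constants, Lu and Mei [13] need $O(\varepsilon^{-1}\log\varepsilon^{-1})$ evaluations, and the parameter-free methods of Shen and Kılınç-Karzan [21] have last-iterate rate $o(1/\sqrt N)$. All these methods use the lengths of $F$. So do the methods with steps of order $1/(L_0+L_1\|F\|)$ in [7].

The obstacle is that $u$ is in general not monotone. It inherits the inequality $\langle u(y),y-x^*\rangle\ge0$, on which Fejér-type methods such as [22] are built. The usual argument from that inequality gives only $O(1/\sqrt N)$ for the best residual. We know of no better published rate for (1) with a direction oracle.

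Several of our ingredients are borrowed. The step has the form of the projected anchored extragradient step of [4, 24], and the last computation in Lemma 4 adapts the residual estimates of [3, 4]. Test (4) below is the Euclidean form of a test from [16]. Adaptive anchor weights appear in [23], restarted anchoring in [6], and the use of the distance travelled as an estimate of $R$ in [9]. The search over exponents follows [1, 5]. The new ingredients are the replacement of length ratios by their monotonicity bounds, and a potential whose growth can be verified from directions although its value cannot be observed.

## 2 Main part

We assume the following.

- **A1.** $C\subseteq\mathcal E$ is closed and convex.
- **A2.** $F\colon C\to\mathcal E$ is monotone and locally Lipschitz continuous.
- **A3.** The solution set $X^*$ of (1) is nonempty.

By A1 and A2, $F$ is Lipschitz on every bounded subset of $C$.

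If a method meets a point with $u(x)=0$, a pair $(x,0)$, or a point with $P_C(x-su(x))=x$ for some $s>0$, then $x\in X^*$ and the method stops. We assume below that this does not happen.

For $x,y\in C$ put
$$
\kappa(x,y)=\frac{\langle u(x),x-y\rangle}{\langle u(y),x-y\rangle}.
$$
We say that $\kappa(x,y)$ is *defined* if its denominator is positive.

**Lemma 1.** *(a) If $\kappa(x,y)$ is defined, then $0<\|F(y)\|\le\kappa(x,y)\|F(x)\|$.*

*(b) For every pair $(y,v)$ and every $x^*\in X^*$ we have $\langle v,y-x^*\rangle\ge0$. In particular, this holds for $v=u(y)$.*

*Proof.* Part (a) is the inequality $\langle F(y),x-y\rangle\le\langle F(x),x-y\rangle$ divided by $\langle u(y),x-y\rangle$. For (b), monotonicity gives $\langle F(y),y-x^*\rangle\ge\langle F(x^*),y-x^*\rangle\ge0$, and $\langle w,y-x^*\rangle\ge0$ for every $w\in N_C(y)$. ∎

**Lemma 2.** *Let $a,b$ be nonzero vectors with directions $\hat a,\hat b$. Then*
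$$
\|\hat a-\hat b\|\le\frac{\|a-b\|}{\min\{\|a\|,\|b\|\}},\qquad \|\hat a-\hat b\|\le\frac{2\|a-b\|}{\|a\|}.
$$

*Proof.* The first bound follows from $\|a-b\|^2=(\|a\|-\|b\|)^2+\|a\|\|b\|\|\hat a-\hat b\|^2$. The second follows from $\|a\|(\hat a-\hat b)=a-b+(\|b\|-\|a\|)\hat b$. ∎

### 2.1 Algorithm 1

The algorithm keeps a pair $(x_n,v_n)$, a radius $H_n$ and a number $\sigma_n>0$ such that
$$
\|x_n-x_0\|\le H_n/8,\qquad \|x_n-x_0+\sigma_nv_n\|=H_n. \tag{2}
$$
Our potential is
$$
T_n=\sigma_n/\|F(x_n)\|. \tag{3}
$$
To interpret it, start at $x_n$ and move with constant velocity $\|F(x_n)\|v_n\in F(x_n)+N_C(x_n)$. Then $T_n$ is the time needed to leave $B(x_0,H_n)$, so a large $T_n$ means a small residual. The method knows the exit point but not the exit time. Still, Lemma 1(a) allows it to certify that the exit time has grown.

> **Algorithm 1**
>
> **Initialization:** Take a pair $(x_0,v_0)$, for example with $v_0=u(x_0)$, and $H_0>0$. Set $\sigma_0=H_0/\|v_0\|$ and $\beta_0=1$.
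>
> **Main iteration:** Write $x,v,H,\sigma,\beta$ for $x_n,v_n,H_n,\sigma_n,\beta_n$.
>
> 1. Put $s=\beta\sigma$. If $\|x-P_C(x-su(x))\|\ge\beta H/2$, set $z=x+\beta(x_0-x)$ (*anchored trial*). Otherwise set $z=x$ (*plain trial*).
>
> 2. Compute
> $$y=P_C(z-su(x)),\qquad t=\kappa(x,y)s,\qquad x^+=P_C(z-tu(y)),$$
> $$v^+=u(x^+)-u(y)+\frac{z-x^+}{t},\qquad H^+=\max\{H,\,8\|x^+-x_0\|\}.$$
> Let $\sigma^+$ be the positive root of $\|x^+-x_0+\sigma^+v^+\|=H^+$. Reject the trial as soon as $\kappa(x,y)$ or $\kappa(x,x^+)$ turns out to be undefined.
>
> 3. If both are defined, accept the trial if and only if
> $$2t\langle u(y),y-x^+\rangle\le\|z-x^+\|^2, \tag{4}$$
> $$\sigma^+\ge(1+\beta/2)\,\kappa(x,x^+)\,\sigma. \tag{5}$$
>
> 4. After acceptance, the next state is $(x^+,v^+,H^+,\sigma^+,\min\{1,2\beta\})$. After rejection, it is $(x,v,H,\sigma,\beta/2)$.

By Lemma 1(a) we have $t>0$, so $v^+-u(x^+)=(z-tu(y)-x^+)/t\in N_C(x^+)$. Thus $(x^+,v^+)$ is a pair. Since $\|x^+-x_0\|<H^+$, the quadratic equation for $\sigma^+$ has exactly one positive root, and (2) is preserved.

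Rejected trials count as iterations. Each iteration needs at most two new directions and three projections, so our bounds include the whole cost of the linesearch. Plain trials serve for the case when the boundary of $C$ cuts the step short, since the pull towards $x_0$ could then dominate the step.

We first record what the two tests guarantee.

**Lemma 3.** *For all $n$ and all $x^*\in X^*$,*
$$
\|x_n-x^*\|\le\|x_0-x^*\|,\qquad H_n\le\max\{H_0,16\operatorname{dist}(x_0,X^*)\},\qquad r(x_n,v_n)\le\frac{9H_n}{8T_n}.
$$
*If trial $n$ is accepted, then $T_{n+1}\ge(1+\beta_n/2)T_n$.*

*Proof.* Consider an accepted trial. The projection defining $x^+$ gives
$$
2t\langle u(y),x^+-x^*\rangle\le2\langle z-x^+,x^+-x^*\rangle=\|z-x^*\|^2-\|x^+-x^*\|^2-\|z-x^+\|^2.
$$
Adding (4) and using Lemma 1(b), we obtain $\|x^+-x^*\|\le\|z-x^*\|$. Since $z$ is a convex combination of $x$ and $x_0$, the first claim follows by induction. It implies $\|x_n-x_0\|\le2\operatorname{dist}(x_0,X^*)$, which gives the second claim.

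By (2) we have $\sigma_n\|v_n\|\le 9H_n/8$, which is the third claim. The last one follows from (5) and $\|F(x^+)\|\le\kappa(x,x^+)\|F(x)\|$. ∎

The next lemma is the core of the paper. It shows that the linesearch accepts steps of the usual order $\|F(x)\|/L$, however far $\kappa$ may be from the true ratio of lengths.

**Lemma 4.** *Suppose that $F$ is $L$-Lipschitz on $C\cap B(x,2H)$ and that $32Ls\le\|F(x)\|$. Then the trial is accepted.*

*Proof.* Put
$$
h=\beta H,\quad c=\beta(x-x_0),\quad b=x-z,\quad p_1=x-y,\quad \ell=\|p_1\|,\quad f_0=su(x),\quad f_1=su(y).
$$
By (2), $\|c\|\le h/8$ and $\|c+sv\|=h$. The set $K=x-C$ contains $0$, and $p_1=P_K(b+f_0)$. Hence
$$
w_1:=b+f_0-p_1\in N_K(p_1),\qquad \ell^2\le\langle b+f_0,p_1\rangle. \tag{6}
$$

*Step 1: the first projection.* In a plain trial, $b=0$ and $0<\ell<h/2$. In an anchored trial, $b=c$, and nonexpansiveness of $P_C$ gives $\ell\ge h/2-h/8=3h/8$. In the latter case $v-u(x)\in N_C(x)$ also yields
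$$
\langle b+f_0,p_1\rangle\le\langle c+sv,p_1\rangle\le h\ell, \tag{7}
$$
so $\ell\le h$ by (6). In both cases, therefore, $0<\ell\le h\le H$ and $\|b\|\le\ell/3$. Now (6) implies
$$
\langle f_0,p_1\rangle\ge\tfrac23\ell^2,\qquad \ell\le\tfrac32s. \tag{8}
$$
The ball $B(x,4\ell/3)$ has radius at most $2\min\{s,H\}$. On its intersection with $C$ we thus have $\|F\|\ge\|F(x)\|-2Ls\ge30Ls$. Lemma 2 gives
$$
s\|u(\xi)-u(\xi')\|\le\tfrac1{30}\|\xi-\xi'\|\qquad\forall\,\xi,\xi'\in C\cap B(x,4\ell/3). \tag{9}
$$
In particular, $\|f_1-f_0\|\le\ell/30$. By (8), the number
$$
\eta_1=\frac{\langle f_0-f_1,p_1\rangle}{\langle f_0,p_1\rangle}
$$
satisfies $|\eta_1|\le1/20$. So $k_1:=\kappa(x,y)$ is defined, and $k_1=1/(1-\eta_1)\le20/19$.

*Step 2: the second projection.* Put $p_2=x-x^+$, $d=\|p_2-p_1\|$ and $f_2=su(x^+)$. Then $p_2=P_K(b+k_1f_1)$, so $w_2:=b+k_1f_1-p_2\in N_K(p_2)$. The normal vectors $w_1,w_2$ may be much longer than $\ell$, and for this reason we compare $w_2$ with $k_1w_1$. Since $k_1-1=k_1\eta_1$,
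$$
p_2-p_1+w_2-k_1w_1=k_1\big[f_1-f_0+\eta_1(p_1-b)\big].
$$
The vector in brackets has norm at most $\frac{\ell}{30}+\frac1{20}\cdot\frac{4\ell}3=\frac{\ell}{10}$. Taking the inner product with $p_2-p_1$, we get
$$
d^2+\langle w_2,p_2-p_1\rangle+k_1\langle w_1,p_1-p_2\rangle\le k_1\ell d/10.
$$
All three terms on the left are nonnegative. Therefore
$$
d\le\ell/9,\qquad 0\le\langle w_1,p_1-p_2\rangle\le\ell d/10. \tag{10}
$$
From $f_0=(p_1-b)+w_1$, (8) and (10), it follows that
$$
|\langle f_0,p_2-p_1\rangle|\le\tfrac32\ell d,\qquad \langle f_0,p_2\rangle\ge\tfrac23\ell^2-\tfrac16\ell^2=\tfrac12\ell^2. \tag{11}
$$

We can now check (4). Let $A=\|p_1-b\|\ge2\ell/3$, so that $d\le A/6$ and $\|f_1-f_0\|\le A/20$. Since $\langle w_1,p_2-p_1\rangle\le0$, we have $\langle f_1,p_2-p_1\rangle\le\frac{21}{20}Ad$. Hence
$$
2t\langle u(y),y-x^+\rangle=2k_1\langle f_1,p_2-p_1\rangle\le\tfrac7{19}A^2\le\big(\tfrac56A\big)^2\le\|p_2-b\|^2=\|z-x^+\|^2.
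$$

*Step 3: the two values of $\kappa$ are close.* We have $\|p_2\|\le10\ell/9$, so (9) applies to $x^+$ and gives $\|f_2-f_1\|\le d/30$. Let
$$
\eta_2=\frac{\langle f_0-f_2,p_2\rangle}{\langle f_0,p_2\rangle}.
$$
By the definitions of $\eta_1$ and $\eta_2$,
$$
(\eta_2-\eta_1)\langle f_0,p_2\rangle=\langle f_1-f_2,p_2\rangle+\langle f_0-f_1,p_2-p_1\rangle-\eta_1\langle f_0,p_2-p_1\rangle.
$$
The right side is at most $\big(\frac1{27}+\frac1{30}+\frac3{40}\big)\ell d\le\frac3{20}\ell d$ in absolute value. By (11),
$$
|\eta_2-\eta_1|\le\frac{3d}{10\ell}\le\frac1{30}.
$$
Thus $|\eta_2|\le1/12$. So $k_2:=\kappa(x,x^+)$ is defined, and $k_2=1/(1-\eta_2)\le12/11$.

Put $q=b+k_2sv^+$ and $e=q-p_2$. Since $sv^+=f_2-f_1+(1-\eta_1)(p_2-b)$, we have
$$
e=k_2\big[f_2-f_1+(\eta_2-\eta_1)(p_2-b)\big].
$$
Using $\|p_2-b\|\le13\ell/9$, we conclude that
$$
\|e\|\le\tfrac{12}{11}\big(\tfrac1{30}+\tfrac{13}{30}\big)d\le d. \tag{12}
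$$

*Step 4: test (5).* A number $\theta\ge0$ satisfies $\theta\le\sigma^+$ if and only if $\|x^+-x_0+\theta v^+\|\le H^+$. We take $\theta=(1+\beta/2)k_2\sigma$ and multiply by $\beta$. As $H\le H^+$, it suffices to prove $\|Q\|\le h$, where
$$
Q=c-\beta p_2+(1+\beta/2)k_2sv^+=(1-\beta/2)q+\beta e+c-(1+\beta/2)b.
$$

In a plain trial, $b=0$ and $\ell<h/2$. By (10) and (12),
$$
\|Q\|\le\|p_2\|+2\|e\|+\|c\|\le\tfrac43\ell+\tfrac18h<h.
$$

In an anchored trial, $b=c$, and so
$$
\|Q\|\le(1-\beta/2)\|q\|+\beta h/9+\beta h/16.
$$
It remains to show that $\|q\|\le h$. The inclusion $v^+-u(x^+)\in N_C(x^+)$ and the definition of $k_2$ give
$$
\langle k_2sv^+,p_2\rangle\le k_2\langle f_2,p_2\rangle=\langle f_0,p_2\rangle.
$$
Combining this with (6), (7) and (10), we obtain
$$
\langle q,p_2\rangle\le\langle b+f_0,p_1\rangle+\langle p_1+w_1,p_2-p_1\rangle\le h\ell+\langle p_1,p_2-p_1\rangle.
$$
Finally, by (12),
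$$
\|q\|^2=\|e\|^2+2\langle q,p_2\rangle-\|p_2\|^2\le\|e\|^2-d^2+2h\ell-\ell^2\le h^2. \qquad ∎
$$

### 2.2 Algorithm 2

The radius in Algorithm 1 never decreases, so a large $H_0$ affects the whole run. Our second algorithm first searches for a suitable scale and then restarts Algorithm 1 with shrinking radii.

Fix $x_0\in C\setminus X^*$ and a guess $s_0>0$. For the analysis of Algorithm 2 we let $R=\operatorname{dist}(x_0,X^*)$, let $L>0$ be a Lipschitz constant of $F$ on $C\cap B(x_0,150R)$, and put
$$
s_*=\frac{\|F(x_0)\|}{4L},\qquad \Lambda=2+\Big|\log_2\frac{\|F(x_0)\|}{Ls_0}\Big|. \tag{13}
$$
The algorithm does not use $R$, $L$, $s_*$ or $\Lambda$.

For $s>0$ define
$$
y(s)=P_C(x_0-su(x_0)),\qquad \ell(s)=\|y(s)-x_0\|,\qquad v(s)=u(y(s))-u(x_0)+\frac{x_0-y(s)}s.
$$
Then $(y(s),v(s))$ is a pair. We call $s$ *short* if $s\|u(y(s))-u(x_0)\|\le\ell(s)/2$, and *long* otherwise. An integer $j$ is called short or long according to the type of $2^js_0$.

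> **Algorithm 2**
>
> **Initialization:** If $j=0$ is short, test $j=1,2,4,\dots$ until a long one is found. Otherwise test $j=-1,-2,-4,\dots$ until a short one is found. Bisect the interval between the last two tested integers, keeping its left end short and its right end long, until it has length one. Let $j$ be its left end and $s=2^js_0$. Set $(\bar x_0,\bar v_0,\delta_0)=(y(s),v(s),\ell(s))$.
>
> **Stage $k=0,1,\dots$:**
>
> 1. Run Algorithm 1 with $(\bar x_k,\bar v_k,\delta_k)$ in the role of $(x_0,v_0,H_0)$. Stop at the first $n$ with $n\ge23H_n/\delta_k$.
> 2. Set $(\bar x_{k+1},\bar v_{k+1},\delta_{k+1})=(x_n,v_n,\delta_k/2)$.

The bisection does not require the short numbers to form an interval.

**Lemma 5.** *Every $s\le s_*$ is short. If $s$ is short, then*
$$
\ell(s)\le2R,\qquad r(y(s),v(s))\le12L\,\ell(s)\,s_*/s.
$$

*Proof.* We begin with the second claim. Let $s$ be short, omit the argument $s$, and put $p=x_0-y$ and $g=sv$. Then $\|g-p\|\le\ell/2$. Hence $0<\|g\|\le3\ell/2$ and
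$$
2\langle g,p\rangle\ge\|g\|^2+\tfrac34\ell^2\ge\|g\|\ell.
$$
Let $x^*$ be the solution nearest to $x_0$. By Lemma 1(b), $\langle g,p\rangle\le\langle g,x_0-x^*\rangle\le\|g\|R$. Thus $\ell\le2R$.

The projection gives $\langle u(x_0),p\rangle\ge\ell^2/s$. Since $s$ is short,
$$
\langle u(y),p\rangle\ge\langle u(x_0),p\rangle-\frac{\ell^2}{2s}\ge\tfrac12\langle u(x_0),p\rangle>0.
$$
So $\kappa(x_0,y)$ is defined and is at most $2$. Lemma 1(a) yields $r(y,v)\le3\|F(x_0)\|\ell/s=12L\ell s_*/s$.

Now let $s\le s_*$. If $\ell(s)\le3R$, then Lemma 2 gives
$$
s\|u(y(s))-u(x_0)\|\le\frac{2sL\ell(s)}{\|F(x_0)\|}\le\frac{\ell(s)}2,
$$
so $s$ is short. The case $\ell(s)>3R$ cannot occur. Indeed, by continuity some $s'<s$ would have $\ell(s')=3R$. This $s'$ would be short, and then $\ell(s')\le2R$. ∎

**Lemma 6.** *Let $0<\varepsilon\le LR$ and $J=\lceil\Lambda+\log_2(24LR/\varepsilon)\rceil$. Within $2\lceil\log_2J\rceil+2$ tests, the initialization either ends or queries a point with residual at most $\varepsilon$.*

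*Proof.* We have $|\log_2(s_*/s_0)|\le\Lambda$. By Lemma 5, every $j\le-J$ is short, and every short $j\ge J$ gives a point with residual at most $\varepsilon$. Unless it stops earlier, the doubling reaches $|j|\ge J$ within $\lceil\log_2J\rceil+2$ tests. By then it has either found such a point or produced an interval of length at most $J$. Bisecting that interval takes at most $\lceil\log_2J\rceil$ further tests. ∎

### 2.3 Rate of convergence

**Theorem 1.** *Run Algorithm 1 and put $D=\max\{H_0,16\operatorname{dist}(x_0,X^*)\}$. Let $L>0$ be a Lipschitz constant of $F$ on $C\cap B(x_0,3D)$. Let $n_0$ be the least nonnegative integer with $r(x_0,v_0)\le32LH_0(3/2)^{n_0}$. Then*
$$
\operatorname{res}(x_n)\le r(x_n,v_n)\le\frac{360\,LH_n}{n-n_0}\le\frac{360\,LD}{n-n_0}\qquad\forall n>n_0.
$$

*Proof.* Let $W_n=32LT_n$, so that $W_0=32LH_0/r(x_0,v_0)$. By (2) and Lemma 3, $B(x_n,2H_n)\subseteq B(x_0,3D)$. Hence Lemma 4 shows that trial $n$ is accepted whenever $\beta_nW_n\le1$.

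As long as $W_n<1$, all trials are accepted with $\beta_n=1$, and each multiplies $W_n$ by at least $3/2$. So the first index $n_1$ with $W_{n_1}\ge1$ satisfies $n_1\le n_0$ and $\beta_{n_1}=1$. From then on,
$$
\beta_nW_n\ge1/2\qquad\forall n\ge n_1. \tag{14}
$$
Indeed, an acceptance decreases neither factor. A rejection halves the product, and it occurs only when the product exceeds $1$.

Suppose that $S$ of the trials $n_1,\dots,n-1$ are accepted and $U$ are rejected. By Lemma 3 and (14), each acceptance adds at least $1/4$ to $W$, so $S\le4W_n$. Moreover, $\beta_n\le2^{S-U}$. Together with (14), this gives
$$
U\le S+\log_2(2W_n)\le S+2W_n.
$$
Thus $n-n_0\le S+U\le10W_n$. Lemma 3 gives $r(x_n,v_n)\le36LH_n/W_n$ and $H_n\le D$, which completes the proof. ∎

The bound in terms of $H_n$ is what makes the restart rule work. Apart from the factor $L$, which cancels when two stages are compared, it involves only observed quantities once $n_0=0$.

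**Theorem 2.** *Let $R$, $L$ and $\Lambda$ be as in Section 2.2, and let $0<\varepsilon\le LR$.*

*(a) Algorithm 2 queries a point with residual at most $\varepsilon$ after*
$$
O\Big(\frac{LR}{\varepsilon}+\log\Lambda\Big)
$$
*directions and projections.*

*(b) Suppose that for some $\mu>0$*
$$
\mu\operatorname{dist}(x,X^*)\le\operatorname{res}(x)\qquad\forall x\in C\cap B(x_0,4R). \tag{15}
$$
*Then this number is also*
$$
O\Big(\Big(1+\frac L\mu\Big)\log\frac{2LR}\varepsilon+\log\Lambda\Big).
$$

*(c) If the initialization ends, then $N\ge1$ iterations later the most recent point $\bar x_k$ has residual $O(LR/N)$, and the iterates converge to a solution of (1).*

*Proof.* By Lemma 6, after $O(\log\Lambda+\log(2LR/\varepsilon))$ tests the initialization has either found the required point or ended. This number is within both bounds, so we may assume that it ends. We prove by induction that
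$$
r(\bar x_k,\bar v_k)\le32L\delta_k,\qquad \delta_k\le2^{1-k}R,\qquad\|\bar x_k-x^*\|\le3R, \tag{16}
$$
where $x^*$ is the solution nearest to $x_0$.

The initialization returns a short $s$ for which $2s$ is long. By Lemma 5 we have $s>s_*/2$, $\delta_0\le2R$ and $r(\bar x_0,\bar v_0)\le24L\delta_0$. Also $\|\bar x_0-x^*\|\le\delta_0+R$. So (16) holds for $k=0$.

Assume (16) for some $k$, and put $R_k=\operatorname{dist}(\bar x_k,X^*)\le3R$. In stage $k$, the number $D$ of Theorem 1 equals $\max\{\delta_k,16R_k\}\le48R$. Since $\|\bar x_k-x_0\|\le4R$, we have $B(\bar x_k,3D)\subseteq B(x_0,150R)$. Hence Theorem 1 applies with our $L$ and with $n_0=0$. As $H_n\le D$, the stage ends after
$$
N_k\le24+368R_k/\delta_k \tag{17}
$$
iterations. Its stopping rule gives
$$
r(\bar x_{k+1},\bar v_{k+1})\le\tfrac{360}{23}L\delta_k\le32L\delta_{k+1}.
$$
The last inequality in (16) is preserved by Lemma 3. This completes the induction.

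From (17), $R_k\le3R$ and $\delta_k\le2R$, we get $N_k\le1152R/\delta_k$. Therefore
$$
N_0+\dots+N_k\le2304R/\delta_k. \tag{18}
$$
Let $k$ be the first index with $32L\delta_k\le\varepsilon$. Then $\operatorname{res}(\bar x_k)\le\varepsilon$. If $k\ge1$, then $\delta_{k-1}>\varepsilon/(32L)$, and by (18) the first $k$ stages take $O(LR/\varepsilon)$ iterations. This proves (a).

Under (15) we have $R_j\le32L\delta_j/\mu$ for all $j$, so (17) gives $N_j=O(1+L/\mu)$. By (16), the index $k$ above is at most $\lceil\log_2(64LR/\varepsilon)\rceil$. This proves (b).

If $\bar x_k$ is the most recent restart point after $N$ iterations, then $N\le2304R/\delta_k$ by (18). So (16) gives the rate in (c). The sequence $(\bar x_k)$ is bounded and its residuals tend to zero. Since $F$ is continuous and $N_C$ has a closed graph, it has a cluster point $\tilde x\in X^*$. By Lemma 3, $\|\bar x_k-\tilde x\|$ is nonincreasing, and hence tends to zero. By the same lemma, no iterate of stage $k$ is farther from $\tilde x$ than $\bar x_k$ is. ∎

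**Remark 1.** The iterates depend on $F$ only through $u$. Theorems 1 and 2 therefore hold simultaneously for all monotone locally Lipschitz operators with this field of directions, each with its own constant and residual.

In particular, one may run the methods on $\rho F$ with an arbitrary positive function $\rho$. This operator need not be monotone or continuous, and the bounds do not involve $\rho$. For example, let $\Phi$ be a smooth convex–concave function and let $\varphi'>0$. Then a saddle point of $\Phi$ can be found at the rate $O(1/N)$ from gradients of $\varphi\circ\Phi$, with $\varphi$ unknown.

**Remark 2.** The paper [14] also treats inequalities with a general convex term $g$ in place of the constraint. In that generality directions do not even determine the solution: for $g=\frac12\|\cdot\|^2$ and a constant operator $F\equiv a$, the solution is $-a$.

### 2.4 Affine cases

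**Remark 3.** Let $F$ be affine and $C$ polyhedral, as in a matrix game. By Robinson's theorem [20], there are $\mu_0,\gamma>0$ such that $\mu_0\operatorname{dist}(x,X^*)\le\operatorname{res}(x)$ whenever $\operatorname{res}(x)\le\gamma$. Thus (15) holds with $\mu=\min\{\mu_0,\gamma/(5R)\}$, and Theorem 2(b) applies. By Remark 1, this covers the operators $\rho(x)(Mx+a)$ with positive semidefinite $M$, which serve as examples of pseudomonotone operators that are not monotone [2].

**Remark 4.** If $C=\mathcal E$, then $v_n=u(x_n)$ and $\sigma_n\ge7H_n/8$. So every trial is anchored, and the test in step 1 of Algorithm 1 can be omitted.

## 3 Comparison

A method that uses directions is a special case of a method that uses values of $F$, so the known lower bounds apply to it. Yoon and Ryu [24], building on Nemirovski [15], proved the following. For every deterministic method that makes $N$ evaluations, there is an unconstrained problem of dimension $O(N)$, with an affine monotone $L$-Lipschitz operator and a solution within distance $R$ of $x_0$, on which the output has residual $\Omega(LR/N)$. Hence the term $LR/\varepsilon$ in Theorem 2(a) is optimal.

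Operators that are $\mu$-strongly monotone satisfy (15). For these, when $L/\mu$ is large, deterministic first-order methods need $\Omega((L/\mu)\log(1/\varepsilon))$ evaluations as $\varepsilon\to0$ [25]. So the leading term in Theorem 2(b) is optimal too.

It remains to discuss the term $\log\Lambda$. With exact values of $F$ and a known $L$, the methods of [4, 24] have no such term. With directions it cannot be removed, even if $L$ is known.

**Theorem 3.** *Fix $L,s_0>0$, an integer $N\ge1$, and a deterministic method that uses directions. There is a problem with $C=\mathbb R$, $x_0=0$, $F(x)=L(x-a)$ and $\log_2\Lambda\le N+2$ on which each of the first $N$ queried points has residual greater than $LR/2$.*

*Proof.* As long as all answers are $\pm1$, the $i$th query is determined by $i-1$ signs. So the first $N$ queries along such histories lie in a fixed set $Z$ of at most $2^N-1$ points.

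The intervals $[a/2,3a/2]$ with $a=4^js_0$, $1\le j\le2^N$, are pairwise disjoint. Choose one that does not meet $Z$, and take the corresponding $a$. Since $a\notin Z$, induction shows that the first $N$ answers are $\pm1$ and that the first $N$ queries lie in $Z$. Here $R=a$, so each query $x$ has residual $L|x-a|>LR/2$. Finally, $\Lambda=2+2j\le2^{N+2}$. ∎

## 4 Conclusion

On affine sets, the linesearch of [14] produces iterates that do not depend on the lengths of the operator. We have shown that this invariance is compatible with arbitrary convex constraints and with the optimal sublinear and linear rates. For deterministic methods, discarding the lengths costs at most a constant factor and an additive doubly logarithmic term, and the latter is necessary.

Our methods have two drawbacks. The constants are large; we have not tried to optimize them and report no numerical experiments. Also, unlike in [14], the linesearch uses projections, although their total number is of the same order as the number of directions. It would be interesting to obtain the same rates with one projection per iteration and a linesearch that uses none.

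## References

[1] J. L. Bentley and A. C. Yao, *An almost optimal algorithm for unbounded searching*, Inform. Process. Lett. 5 (1976).

[2] R. I. Boţ, E. R. Csetnek and P. T. Vuong, *The forward–backward–forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces*, European J. Oper. Res. 287 (2020).

[3] Y. Cai, A. Oikonomou and W. Zheng, *Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities*, arXiv:2204.09228.

[4] Y. Cai, A. Oikonomou and W. Zheng, *Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion*, ICML 2024.

[5] Y. Carmon and O. Hinder, *Making SGD parameter-free*, COLT 2022.

[6] J. Diakonikolas, *Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities*, COLT 2020.

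[7] E. Greenberg and N. Loizou, *Extragradient and past extragradient methods for $(L_0,L_1)$-Lipschitz variational inequalities*, arXiv:2610.16886.

[8] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. 73 (1967).

[9] M. Ivgi, O. Hinder and Y. Carmon, *DoG is SGD's best friend: a parameter-free dynamic step size schedule*, ICML 2023.

[10] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonomika i Mat. Metody 12 (1976).

[11] S. Lee and D. Kim, *Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems*, NeurIPS 2021.

[12] K. Y. Levy, *Online to offline conversions, universality and adaptive minibatch sizes*, NeurIPS 2017.

[13] Z. Lu and S. Mei, *Primal-dual extrapolation methods for monotone inclusions under local Lipschitz continuity*, arXiv:2206.00973.

[14] Yu. Malitsky, *Proximal extrapolated gradient methods for variational inequalities*, arXiv:1601.04001 (numbering as in the 2016 preprint).

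[15] A. Nemirovski, *Information-based complexity of linear operator equations*, J. Complexity 8 (1992).

[16] A. Nemirovski, *Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems*, SIAM J. Optim. 15 (2004).

[17] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[18] F. Orabona, *Normalized gradients for all*, arXiv:2308.05621.

[19] P. Richtárik and A. Mahran, *Near-optimal smooth convex optimization with a comparison oracle*, arXiv:2611.29533.

[20] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud. 14 (1981).

[21] L. Shen and F. Kılınç-Karzan, *Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities*, arXiv:2604.07662.

[22] M. V. Solodov and B. F. Svaiter, *A new projection method for variational inequality problems*, SIAM J. Control Optim. 37 (1999).

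[23] J. J. Suh, J. Park and E. K. Ryu, *Continuous-time analysis of anchor acceleration*, NeurIPS 2023.

[24] T. Yoon and E. K. Ryu, *Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm*, ICML 2021.

[25] J. Zhang, M. Hong and S. Zhang, *On lower iteration complexity bounds for the convex concave saddle point problems*, Math. Program. 194 (2022).
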